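# Hausdorff measures in place of capacity in optimality systems for the optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

We ask whether the quasi-everywhere sign conditions of strong stationarity can be replaced by almost-everywhere conditions with respect to a Hausdorff measure. For tracking-type problems without control constraints, in every dimension $d\ge2$, we construct a bounded load which is locally Hölder continuous with every exponent below one and for which the multiplier is a non-zero measure on a compact set of dimension $d-2$. In the plane we find the exact threshold. A gauge $h$ gives a necessary optimality condition for all bounded, locally $\beta$-Hölder loads, $0<\beta<1$, if and only if $\liminf_{r\to0}h(r)\,|\log r|^{2/(2-\beta)}>0$. This gain over capacity can be lost in the presence of a control bound, even for smooth data.

**Keywords:** obstacle problem, strong stationarity, capacity, Hausdorff measure, regularity of multipliers

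**MSC:** 49K20, 35J86, 31A15, 28A78

## 1 Introduction

The subject of this paper is the tracking-type problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{w.r.t.}\quad &(y,u,\lambda)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
\text{such that}\quad & y\ge0,\quad \lambda\le0,\quad\langle\lambda,y\rangle=0,\\
&-\Delta y+\lambda=u+f .
\end{aligned}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is non-empty, open and bounded, $\alpha>0$, and $y_d,f\in L^2(\Omega)$. We call $f$ the load.

By [Mignot, 1976, Proposition 4.1], each local minimizer $(\bar y,\bar u,\bar\lambda)$ is *strongly stationary*. This means that there are $p\in H_0^1(\Omega)$ and $\nu\in H^{-1}(\Omega)$ with

$$\bar y-y_d+\nu-\Delta p=0,\qquad \alpha\bar u=p,\tag{1.2a}$$

$$\nu\in\mathcal K^\circ,\qquad -p\in\mathcal K.\tag{1.2b}$$

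Here, $\mathcal K^\circ$ is the polar of the critical cone $\mathcal K$, whose elements are non-negative quasi-everywhere (q.e.) on the active set $\mathcal A=\{\bar y=0\}$.

Sign conditions in the almost-everywhere (a.e.) sense are also in use, see, e.g., [Hintermüller, Kopacka, 2009]. It was shown in [Harder, Wachsmuth, 2017, Section 5.7] that the a.e. variant of (1.2) is not a necessary condition. That example is one-dimensional, its active set is a point, and its objective contains a point evaluation. Thus, the Dirac measure appearing as the multiplier is already present in the data. This leaves the possibility that, for a tracking functional and regular data, capacity can be replaced by a finer measure, such as surface measure.

We study this question for the Hausdorff measure $\mathcal H^h$ with an arbitrary gauge $h$, and call the resulting system *$h$-strong stationarity*. For $\beta\in[0,1)$, let $X^\beta$ be the space of bounded, locally $\beta$-Hölder functions on $\Omega$, where $\beta=0$ means continuity. Let $X^1$ be the space of bounded functions belonging to $W^{1,q}_{\rm loc}(\Omega)$ for all $q<\infty$. Note that $X^1\subset X^\beta$. The relevant gauges are

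$$h_\beta(r):=r^{d-2}\,|\log r|^{-2/(2-\beta)},\qquad\beta\in[0,1].\tag{1.3}$$

We prove the following.

- Let $d\ge2$ and $\liminf_{r\to0}h(r)/h_\beta(r)=0$. Then $h$-strong stationarity fails at the global minimizer for $y_d\equiv-1$ and some $f\in X^\beta$ (Theorem 3.4). In particular, no $s$-dimensional Hausdorff measure with $s>d-2$ can be used for loads in $X^1$ (Corollary 3.5).
- Let $d=2$, $\beta>0$ and $f\in X^\beta$. On the biactive set, $\nu$ vanishes on all sets of finite $\mathcal H^{h_\beta}$-measure, although such sets can have positive capacity (Theorem 4.3). Consequently, the threshold (1.3) is exact in the plane, including the borderline gauge (Theorem 5.1).
- On smooth domains, the bound $u\le-1$ destroys this gain, even for $C^\infty$ data (Theorem 5.2).

For $d\ge3$ we identify the critical dimension $d-2$, but we do not prove that the logarithmic factor in (1.3) is optimal.

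One might have expected the critical dimension $d-2+\beta$, since this is the bound for measures whose potential is $\beta$-Hölder and can be absorbed into $f$. In the plane, the actual gain from Hölder continuity is only a power of a logarithm.

The closest results on multipliers concern the state-constrained problem, which arises from (1.1) by imposing $\lambda=0$. Its multiplier is described in [Bergounioux, Kunisch, 2003] under assumptions on the active set, and $H^{-1}$-regularity is proved in [Casas, Mateos, Vexler, 2014]. For the related biharmonic obstacle problem, see [Frehse, 1973; Caffarelli, Friedman, 1979]. Regularity in $H^{-1}$ excludes only sets of capacity zero. Similarly, the dimension bounds for minimizers of interaction energies in [Balagué, Carrillo, Laurent, Raoul, 2013] come from the finiteness of a Riesz energy. Steady states on Cantor sets are constructed in [Carrillo, Shu, 2021] by designing the interaction kernel, whereas our operator is fixed. We are not aware of an earlier result which goes beyond capacity for Hölder loads without assumptions on the active set.

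Section 2 collects the tools and defines the optimality systems. The counterexamples are built in Section 3, and the matching planar estimate is proved in Section 4. In Section 5 we combine the two and discuss control bounds.

## 2 Notation and preliminaries

We write $B_r(x)$ for open balls, $B_r:=B_r(0)$, and $G:=(-\Delta)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$. The function $G1$ is smooth, positive and bounded in $\Omega$. For a finite signed measure $\eta$ with compact support in $\mathbb R^2$, we set

$$U^\eta(x):=\frac1{2\pi}\int\log|x-z|\,\mathrm d\eta(z),\qquad\text{so that }\Delta U^\eta=\eta .$$

A *gauge* is a non-decreasing function $h:(0,r_0]\to(0,\infty)$. Its Hausdorff measure is

$$\mathcal H^h(E):=\sup_{\delta>0}\,\inf\Big\{\sum_i h(r_i)\;\Big|\;E\subset\bigcup_i\overline{B_{r_i}(x_i)},\ r_i\le\delta\Big\}.$$

**Facts from capacity theory.** Sets of capacity zero are called *polar*. Functions in $H_0^1(\Omega)$ are identified with their quasi-continuous Borel representatives. The cone of non-negative functionals in $H^{-1}(\Omega)$ is denoted by $H^{-1}(\Omega)_+$.

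- **(F1)** Polar sets are Lebesgue null sets. Null sets for the gauge $r^{d-2}$ are polar, and so are null sets for $1/|\log r|$ if $d=2$. The latter two facts follow from subadditivity and the capacity of balls.
- **(F2)** Each $\xi\in H^{-1}(\Omega)_+$ is a Radon measure which vanishes on polar sets, and $\langle\xi,w\rangle=\int w\,\mathrm d\xi$ for $w\in H_0^1(\Omega)$. See [Harder, Wachsmuth, 2017, Lemma 3.5].
- **(F3)** For $w\in H_0^1(\Omega)$, the mean values of $w$ over $B_t(x)$ tend to $w(x)$ as $t\to0$, for q.e. $x$. See [Adams, Hedberg, 1996, Theorem 6.2.1].
- **(F4)** Let $d=2$ and let $\mu\in H^{-1}(\Omega)_+$ have compact support. Then $x\mapsto\int|x-z|^{-1}\mathrm d\mu(z)$ belongs to $L^2(\Omega)$, and $\iint\big|\log|x-z|\big|\,\mathrm d\mu\,\mathrm d\mu<\infty$. This is the description of $H^{-1}$ by Bessel potentials, see [Adams, Hedberg, 1996, Chapters 1, 2].

**Facts from real analysis.** Besides interior Schauder and $L^q$ estimates, we use the following.

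- **(F5)** If $\mu,\tau$ are Radon measures and $E$ is a Borel set with $\tau(E)=0$, then $\tau(B_t(x))=o(\mu(B_t(x)))$ as $t\to0$ for $\mu$-a.e. $x\in E$. See [Mattila, 1995, Theorem 2.12].
- **(F6)** Let $B\subset\mathbb R^2$ be a disc of radius $t$, and let $w\in H^1(B)$ have mean value $w_B\neq0$. With absolute constants $c,C>0$,
$$\operatorname{meas}(B\cap\{w=0\})\le C\,t^2\exp\big(-c\,w_B^2/\|\nabla w\|^2_{L^2(B)}\big).$$
This follows from Trudinger's inequality, see [Gilbarg, Trudinger, 2001, Lemmas 7.13, 7.16].

**The optimality systems.** Let $(\bar y,\bar u,\bar\lambda)$ be feasible. The Lewy–Stampacchia inequality gives $\bar\lambda\in L^2(\Omega)$ and

$$|\bar\lambda|\le|\bar u+f|\quad\text{a.e. in }\Omega,\tag{2.1}$$

cf. [Kinderlehrer, Stampacchia, 1980, Section IV.2]. By [Harder, Wachsmuth, 2017, Lemmas 3.6, 3.7], there is a non-negative $\theta\in H_0^1(\Omega)$ such that, for all $w\in H_0^1(\Omega)$,

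$$w=0\text{ a.e. on }\{\bar\lambda<0\}\quad\Longleftrightarrow\quad w=0\text{ q.e. on }\{\theta=0\}.\tag{2.2}$$

In particular, $\theta=0$ a.e. on $\{\bar\lambda<0\}$. The strictly active set $\mathcal A_s:=\{\theta=0\}$ is the fine support of $\bar\lambda$. The biactive set is $\mathcal B:=\mathcal A\setminus\mathcal A_s$, and the inactive set is $\mathcal I:=\{\bar y>0\}$. The cone in (1.2) is

$$\mathcal K=\{w\in H_0^1(\Omega)\mid w\ge0\text{ q.e. on }\mathcal A,\ w=0\text{ a.e. on }\{\bar\lambda<0\}\}.$$

**Definition 2.1.** A property holds *$h$-a.e.* if it holds outside the union of an $\mathcal H^h$-null set and a polar set. We put

$$\mathcal K^h:=\{w\in H_0^1(\Omega)\mid w\ge0\ \ h\text{-a.e. on }\mathcal A,\ w=0\text{ a.e. on }\{\bar\lambda<0\}\}.$$

A feasible point is *$h$-strongly stationary* if (1.2) holds with $\mathcal K^h$ in place of $\mathcal K$.

Polar sets are included to make the definition independent of representatives, so $\mathcal K\subset\mathcal K^h$. For $h(r)=r^d$ we recover the a.e. system of [Harder, Wachsmuth, 2017, (5.11)].

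The next lemma will certify our examples. Part (a) is a familiar expansion of the objective, cf. [Christof, Wachsmuth, 2019], and part (b) is a domination principle.

**Lemma 2.2.** Let $\xi\in H^{-1}(\Omega)_+$.

(a) Let $(\bar y,\bar u,0)$ be feasible with $\langle\xi,\bar y\rangle=0$, and suppose that $p:=G(\xi+y_d-\bar y)\le0$. Then every feasible $(y,u,\lambda)$ satisfies
$$J(y,u)-J(\bar y,\bar u)\ge(\alpha\bar u-p,u-\bar u)_{L^2(\Omega)}+\tfrac\alpha2\|u-\bar u\|_{L^2(\Omega)}^2 .$$

(b) If $G\xi\le G1$ q.e. on the support of $\xi$, then $G\xi\le G1$ in $\Omega$.

*Proof.* (a): From $-\Delta(y-\bar y)=u-\bar u-\lambda$ we get
$$(\bar y-y_d,y-\bar y)=\langle\xi,y\rangle+\langle\lambda,p\rangle-(p,u-\bar u).$$
The first two terms on the right are non-negative. It remains to expand the squares in $J$.

(b): The function $w:=(G\xi-G1)^+$ vanishes $\xi$-a.e. Hence, $\|\nabla w\|^2_{L^2(\Omega)}=\langle\xi-1,w\rangle\le0$. ∎

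## 3 Multipliers on very small sets

In this section, $\beta\in[0,1]$ is fixed and $\gamma:=2/(2-\beta)$. In Sections 3.1 and 3.2 we work in the plane. We fix an open disc $D$ and a positive function $k$ with

$$\liminf_{r\to0}k(r)\,|\log r|^\gamma=0.\tag{3.1}$$

We look for a function $v\ge0$ and a probability measure $\eta$ on $\{v=0\}$ such that $\Delta v-U^\eta$ is regular, while $\{v=0\}$ is small in terms of $k$.

To this end, we alternately compress mass onto tiny circles and spread it over thin annuli. The use of exponentially small discs on a grid goes back to [Cioranescu, Murat, 1997]. It was applied to normal cones in [Harder, Wachsmuth, 2018].

### 3.1 A radial profile

Fix radial functions $\chi,\phi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$, $\chi=1$ on $B_{1/4}$, $\phi\ge0$ and $\int\phi=1$. Let $\omega_\tau$ be the uniform probability measure on $\partial B_\tau$, so that $U^{\omega_\tau}(x)=\frac1{2\pi}\log\max(|x|,\tau)$. We define $b_\tau:=0$ on $\overline{B_\tau}$ and

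$$b_\tau(x):=\frac1{8\pi}\Big((|x|^2+\tau^2)\log\frac{|x|}\tau-|x|^2+\tau^2\Big)\qquad\text{for }|x|>\tau .$$

**Lemma 3.1.** Let $0<\tau\le1/8$. Then $b_\tau\in C^2(\mathbb R^2)$ and $b_\tau>0$ outside $\overline{B_\tau}$. The function
$$e_\tau:=\Delta(\chi b_\tau)-U^{\omega_\tau}+U^\phi$$
belongs to $C_c^\infty(B_{1/2})$, and $\|\chi b_\tau\|_{C^2}+\|e_\tau\|_{C^1}\le C|\log\tau|$ with $C$ independent of $\tau$.

*Proof.* Differentiation shows that $b_\tau$ vanishes on $\partial B_\tau$ together with its first and second derivatives, and that
$$\Delta b_\tau=\tfrac1{2\pi}\log^+(|x|/\tau).$$
Hence, $b_\tau$ is strictly increasing in $|x|$ for $|x|>\tau$. Its derivatives up to order two are $O(|\log\tau|)$ on $B_1$. The same holds for its third derivatives on $\{1/5<|x|<1\}$.

On $B_{1/4}$ we have $e_\tau=U^\phi+\frac1{2\pi}|\log\tau|$. This gives the smoothness of $e_\tau$ and the bounds. Finally, $U^\phi=\frac1{2\pi}\log|\cdot|=U^{\omega_\tau}$ outside any centered disc which contains the supports of $\chi$ and $\phi$. ∎

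### 3.2 The iteration

In the next lemma, $\|\cdot\|_*$ is the norm of $C^{0,\beta}(\overline D)$ if $\beta<1$. If $\beta=1$, it is the norm of $W^{1,q}(D)$ for a given $q\in(2,\infty)$.

**Lemma 3.2.** Let $O\subset D$ be open, let $g$ be a bounded probability density with compact support in $O$, and let $\varepsilon>0$. Then there are a union $O'$ of $N$ open discs of a common radius $r<\varepsilon$, a bounded probability density $g'$ with compact support in $O'$, and $w\in C^2(\mathbb R^2)$ such that

(a) $\overline{O'}\subset O$ and $N\,k(r)\le\varepsilon$;

(b) $w\ge0$, $\{w=0\}=\overline{O'}$, $w$ is constant outside $O$, and $\|w\|_{C^2}\le\varepsilon$;

(c) $\|\Delta w-U^{g'}+U^g\|_*\le\varepsilon$.

*Proof.* For $\kappa\in(0,1)$ and small $r>0$, we set
$$\ell:=|\log r|,\qquad\rho:=(\kappa/\ell)^{1/(2-\beta)},\qquad\tau:=r/\rho .$$
For fixed $\kappa$, both $\rho$ and $\tau$ tend to zero with $r$, and $|\log\tau|\le\ell$. The constants $C$ below may depend on $g$, but not on $\kappa$ or $r$.

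*Step 1: Compression.* Consider a grid of squares of side length $\rho$. Let $Q_1,\dots,Q_N$ be the squares with $m_j:=\int_{Q_j}g>0$, and let $x_j$ be their centers. For small $r$, these squares lie in $O$, and
$$m_j\le C\rho^2,\qquad N\le C\rho^{-2}=C(\ell/\kappa)^\gamma.\tag{3.2}$$
With the notation $\varphi^{(j)}:=\varphi((\cdot-x_j)/\rho)$, we define
$$O':=\bigcup_jB_r(x_j),\qquad w:=\rho^2\sum_jm_j(\chi b_\tau)^{(j)}+\rho^4\Big(1-\sum_j\chi^{(j)}\Big).$$
The functions $\chi^{(j)}$ have disjoint supports in $O$. Thus, $w\ge0$, $\{w=0\}=\overline{O'}$, and $w=\rho^4$ outside $O$.

Let $\omega:=\sum_jm_j\,\omega_r(\cdot-x_j)$ and $g_\rho:=\rho^{-2}\sum_jm_j\phi^{(j)}$. Since $\omega_\tau-\phi$ has total mass zero, rescaling its potential produces no additive constant. Therefore,
$$R:=\Delta w-U^\omega+U^{g_\rho}=\sum_j\big(m_je_\tau-\rho^2\Delta\chi\big)^{(j)} .$$
Lemma 3.1, (3.2) and $\rho^2\ell=\kappa\rho^\beta$ yield
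$$\|w\|_{C^2}+\|R\|_{L^\infty}\le C\kappa\rho^\beta,\qquad\|\nabla R\|_{L^\infty}\le C\kappa\rho^{\beta-1}.$$
It follows that
$$|R(x)-R(x')|\le C\kappa\rho^\beta\min(1,|x-x'|/\rho)\le C\kappa|x-x'|^\beta .$$
We now fix $\kappa$ so small that $\|w\|_{C^2}\le\varepsilon$ and $\|R\|_*\le\varepsilon/3$ for all small $r$.

*Step 2: Choice of $r$.* The functions $g_\rho$ are uniformly bounded and have the same integral as $g$ over each square of the grid. Hence, $g_\rho\rightharpoonup g$ in $L^4(D)$ as $r\to0$. The map $g\mapsto U^g$ is bounded from $L^4(D)$ to $W^{2,4}(D)$, and this space embeds compactly into $C^1(\overline D)$. Thus, $\|U^{g_\rho}-U^g\|_*\le\varepsilon/3$ for all small $r$. By (3.1) and (3.2), we can fix such an $r<\varepsilon$ with $Nk(r)\le\varepsilon$.

*Step 3: Spreading.* For $0<\delta<r/4$, let $\vartheta_\delta$ be the uniform probability density on $\{r-2\delta<|x|<r-\delta\}$. We set $g':=\sum_jm_j\vartheta_\delta(\cdot-x_j)$.

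The radial Lipschitz function $U^{\vartheta_\delta}-U^{\omega_r}$ vanishes outside $B_r$. Its gradient is bounded by $1/(\pi r)$ and vanishes outside $\{r-2\delta\le|x|\le r\}$. Since $r$ is fixed, $\|U^{g'}-U^\omega\|_*$ is $O(\delta^{1-\beta})$ if $\beta<1$, and $O(\delta^{1/q})$ if $\beta=1$. For small $\delta$ it is at most $\varepsilon/3$, and (c) follows. ∎

**Lemma 3.3.** There are a compact set $Z\subset D$, a probability measure $\eta$ on $Z$, and $v\in C^2(\mathbb R^2)$ with the following properties.

(a) For each $n$, the set $Z$ is covered by $N_n$ closed discs in $D$ of radius $r_n$, where $r_n\to0$ and $N_nk(r_n)\to0$.

(b) We have $v\ge0$ and $\{v=0\}=Z$. Outside a compact set $Z'\subset D$, the function $v$ is a positive constant.

(c) We have $\Delta v=U^\eta+F$ a.e. in $D$. Here, $F\in C^{0,\beta}(\overline D)$ if $\beta<1$, and $F\in W^{1,q}(D)$ for all $q<\infty$ if $\beta=1$.

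*Proof.* Start with a disc $O_0\Subset D$ and a bounded probability density $g_0$ with compact support in $O_0$. For $n\ge1$, apply Lemma 3.2 to $O_{n-1},g_{n-1}$ with $\varepsilon=2^{-n}$ and $q=n+2$. This gives $O_n,g_n,w_n$. We define
$$Z:=\bigcap_{n\ge1}\overline{O_n},\qquad v:=\sum_{n\ge1}w_n,\qquad F:=-U^{g_0}+\sum_{n\ge1}\big(\Delta w_n-U^{g_n}+U^{g_{n-1}}\big).$$
Both series converge in the asserted spaces, and (a) and (b) hold with $Z':=\overline{O_0}$.

A subsequence of $(g_n)$ converges weakly-$\star$ to a probability measure $\eta$. Since the sets $\overline{O_n}$ are nested, $\eta$ is supported in $Z$. Along this subsequence, $U^{g_n}\to U^\eta$ in the sense of distributions. The $n$-th partial sum of $F$ equals $\Delta(w_1+\dots+w_n)-U^{g_n}$, and passing to the limit gives (c). ∎

### 3.3 The counterexample

**Theorem 3.4.** Let $d\ge2$, $\beta\in[0,1]$, and let $h$ be a gauge with $\liminf_{r\to0}h(r)/h_\beta(r)=0$. Then there is $f\in X^\beta$ such that (1.1) with $y_d\equiv-1$ has a unique global minimizer, and at this minimizer
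$$\bar\lambda=0,\qquad\mathcal A\text{ is compact},\qquad\mathcal H^h(\mathcal A)=0,\qquad\nu\ne0,$$
where $\nu$ is determined by (1.2a). In particular, the minimizer is not $h$-strongly stationary.

*Proof. Step 1: Rotation.* We may assume $0\in\Omega$. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, put $P(x):=(x_1,|x'|)$. Choose a disc $D\Subset\mathbb R\times(0,\infty)$ with $T:=P^{-1}(D)\Subset\Omega$, and apply Lemma 3.3 with $k(r):=r^{2-d}h(r)$.

The compact set $A:=P^{-1}(Z)$ is covered by at most $CN_nr_n^{2-d}$ balls of radius $r_n$. Hence, $\mathcal H^h(A)=0$.

The vector field $a(x):=(d-2)(0,x')/|x'|^2$ is smooth on $\overline T$. For $\varphi\in C^2(D)$, we have
$$\Delta(\varphi\circ P)=(\Delta\varphi)\circ P+a\cdot\nabla(\varphi\circ P)\quad\text{in }T.\tag{3.3}$$
The function $\Delta v-F$ is continuous and equals $U^\eta$ a.e. As a bounded subharmonic function, it belongs to $H^1_{\rm loc}(D)$. Thus, $V:=(\Delta v-F)\circ P$ is continuous and belongs to $H^1_{\rm loc}(T)$.

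Applying (3.3) to mollifications of $U^\eta$, we find that $\xi:=\Delta V-a\cdot\nabla V$ is the measure given by
$$\int\varphi\,\mathrm d\xi=\int_Z\int_{\mathbb S^{d-2}}\varphi(z_1,z_2e)\,z_2^{d-2}\,\mathrm de\,\mathrm d\eta(z).$$
For $d=2$, the inner integral is a sum over $e=\pm1$. So $\xi$ is a non-zero element of $H^{-1}(\Omega)_+$ with support in $A$.

In $T$ we have $\Delta(G\xi+V)=\operatorname{div}(aV)-V\operatorname{div}a$. Since $V$ is bounded,
$$G\xi+V\in W^{1,q}_{\rm loc}(T)\quad\text{for all }q<\infty.\tag{3.4}$$
In particular, $G\xi$ is continuous in $T$. Choose $t>0$ with $tG\xi\le G1$ on $A$. By Lemma 2.2 (b), this inequality holds in all of $\Omega$.

*Step 2: The data.* Let $\zeta\in C_c^\infty(T)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on an open neighborhood $T'$ of $P^{-1}(Z')$. We define
$$\bar y:=\frac t\alpha\big(\zeta\,(v\circ P)+(1-\zeta)\,G1\big),\qquad p:=G(t\xi-1-\bar y),$$
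$$\bar u:=p/\alpha,\qquad f:=-\Delta\bar y-\bar u .$$
Then $\bar y\in H_0^1(\Omega)\cap C^2(\Omega)$ is non-negative and vanishes exactly on $A$. Thus, $(\bar y,\bar u,0)$ is feasible. The functions $\bar y$ and $\Delta\bar y$ are bounded, and $-G(1+\bar y)\le p\le0$. Hence, $f$ is bounded.

Outside $P^{-1}(Z')$, the functions $\bar y$, $p$ and $f$ are smooth. In $T'$, (3.3) gives
$$\alpha f=-t\big((G\xi+V)+F\circ P+a\cdot\nabla(v\circ P)\big)+G(1+\bar y).$$
By (3.4) and Lemma 3.3 (c), we obtain $f\in X^\beta$.

*Step 3: Optimality.* Lemma 2.2 (a), applied to $t\xi$, shows that $(\bar y,\bar u,0)$ is the unique global minimizer. The equations (1.2a) force $\nu=-t\xi\ne0$. On the other hand, $\bar\lambda=0$ and $\mathcal H^h(A)=0$ imply $\mathcal K^h=H_0^1(\Omega)$, so that $(\mathcal K^h)^\circ=\{0\}$. ∎

**Corollary 3.5.** Let $d\ge2$ and $y_d\equiv-1$. There is $f\in X^1$ such that the unique global minimizer of (1.1) has the following properties.

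(a) The multiplier $\nu\neq0$ is supported in the compact set $\mathcal A$, which has Hausdorff dimension $d-2$.

(b) For $h(r)=r^s$, $s\ge0$, the minimizer is $h$-strongly stationary if and only if $s\le d-2$.

(c) For every $\varepsilon\in(0,1)$, the control $\bar u$ belongs neither to $C^{0,\varepsilon}_{\rm loc}(\Omega)$ nor to $W^{1,2+\varepsilon}_{\rm loc}(\Omega)$.

*Proof.* Apply Theorem 3.4 with $\beta=1$ and the gauge $r^{d-2}|\log r|^{-3}$. Then $\mathcal A$ is a null set for each gauge $r^s$ with $s>d-2$, and it is not polar by (F2). For $s\le d-2$, we have $\mathcal K^h=\mathcal K$ by (F1). This proves (a) and (b).

For (c), recall that $t\xi=-\Delta p+1+\bar y$. Cover $\mathcal A$ by finitely many small balls $B_{r_i}(x_i)$. Let $\varphi_i$ be standard cut-off functions which equal one on these balls and are supported in $B_{2r_i}(x_i)$.

If $p\in C^{0,\varepsilon}_{\rm loc}(\Omega)$, then
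$$t\xi(\mathcal A)\le\sum_i\Big(\int(p(x_i)-p)\,\Delta\varphi_i\,\mathrm dx+Cr_i^d\Big)\le C\sum_ir_i^{d-2+\varepsilon}.$$
If $p\in W^{1,2+\varepsilon}_{\rm loc}(\Omega)$, let $q'<2$ be the conjugate exponent. Testing with $\max_i\varphi_i$ gives $t\xi(\mathcal A)\le C(\sum_ir_i^{d-q'})^{1/q'}$.

By (a), both bounds can be made arbitrarily small. This contradicts $\xi\neq0$. ∎

Since $\bar\lambda=0$, these minimizers also solve the linear-quadratic problem with the state constraint $y\ge0$. Hence, (a) and (c) apply to that problem as well.

## 4 The multiplier in dimension $d=2$

Throughout this section, we assume $d=2$, $\beta\in(0,1]$, $f\in X^\beta$ and $y_d\in L^2(\Omega)$. We fix a strongly stationary point $(\bar y,\bar u,\bar\lambda)$ with multipliers $p,\nu$. We do not assume $\bar\lambda=0$. By (2.1), $\bar\lambda\in L^4(\Omega)$. Thus, $\bar y$ is continuous and $\mathcal A$ is relatively closed in $\Omega$.

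### 4.1 The multiplier is a measure

We begin with a standard truncation argument.

**Lemma 4.1.** The functional $\nu$ is a difference of two elements of $H^{-1}(\Omega)_+$. Its total variation satisfies $|\nu|\in H^{-1}(\Omega)_+$ and $|\nu|(\mathcal I)=0$. Its positive part satisfies $\nu^+(\mathcal B)=0$.

*Proof.* Put $g:=y_d-\bar y$, so that $-\Delta p=g-\nu$. Let $0\le\varphi\in C_c^\infty(\Omega)$ and $w_n^\pm:=\varphi\min(1,np^\pm)$. From $-p\in\mathcal K$ we get $-w_n^+\in\mathcal K$ and $w_n^-\in\mathcal K$. Therefore,
$$\int\min(1,np^\pm)\,\nabla p^\pm\cdot\nabla\varphi\le\pm\int\nabla p\cdot\nabla w_n^\pm=\pm\int g\,w_n^\pm\mp\langle\nu,w_n^\pm\rangle\le\int|g|\,\varphi .$$
Letting $n\to\infty$ shows $\xi_\pm:=\Delta p^\pm+|g|\in H^{-1}(\Omega)_+$. Now $\nu=(\xi_++g^+)-(\xi_-+g^-)$, and $|\nu|\le\xi_++\xi_-+|g|$ implies $|\nu|\in H^{-1}(\Omega)_+$.

Since $C_c^\infty(\mathcal I)\subset\mathcal K\cap-\mathcal K$, we have $|\nu|(\mathcal I)=0$. Finally, $\varphi\theta\in\mathcal K$ for all $\varphi$ as above. Thus, the measure $\theta\nu$ is non-positive, and $\nu^+(\{\theta>0\})=0$. ∎

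### 4.2 An inequality for two active points

Fix discs $D'\Subset D\Subset\Omega$ and put
$$\eta:=-\nu|_D,\qquad\mu:=|\eta|,\qquad I(x):=\int|x-z|^{-1}\,\mathrm d\mu(z).$$
Let $\Gamma(x):=\frac1{8\pi}|x|^2(\log|x|-1)$, so that $\Delta\Gamma=\frac1{2\pi}\log|\cdot|$. Let $\Lambda$ be the potential $U^{\bar\lambda|_D}$. We define the continuous function $\psi$ on $D$ by

$$\alpha\bar y=\Gamma*\eta+\alpha\Lambda+\psi.\tag{4.1}$$

The state equation and (1.2a) give, in $D$,
$$\Delta\psi=-\alpha f-(p+U^\eta),\qquad\Delta(p+U^\eta)=\bar y-y_d .$$
Hence, $p+U^\eta\in H^2_{\rm loc}(D)\subset W^{1,q}_{\rm loc}(D)$ for all $q<\infty$. It follows that $\psi\in C^{2,\beta}(\overline{D'})$ if $\beta<1$, and $\psi\in W^{3,4}(D')$ if $\beta=1$.

Let $\sigma$ be the measure on $D'$ with the Lebesgue density
$$1+I^2+|\nabla\theta|^2\quad\text{if }\beta<1,\qquad\quad 1+I^2+|\nabla\theta|^2+|\nabla^3\psi|^4\quad\text{if }\beta=1 .$$
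By (F4), $\sigma$ is finite.

The next lemma says that a concentration of $\eta$ near an active point keeps other active points away. It uses that every pure second derivative of $\Gamma$ equals $\frac1{4\pi}\log|\cdot|$ up to a bounded function. Kernel properties of this kind also underlie the regularity theory in [Frehse, 1973; Caffarelli, Friedman, 1979].

**Lemma 4.2.** Let $x\in\mathcal A\cap D'$ satisfy
$$\int\big|\log|x-z|\big|\,\mathrm d\mu(z)<\infty,\qquad\int_D\frac{\bar\lambda(z)^2}{|x-z|^5}\,\mathrm dz<\infty.\tag{4.2}$$
Then there is a constant $C_x$ such that
$$\int_0^\rho\eta(B_t(x))\,\frac{\mathrm dt}t\le C_x\,\sigma(B_\rho(x))^{\beta/2}$$
for all $\rho>0$ with $\overline{B_\rho(x)}\subset D'$ and $\mathcal A\cap\partial B_\rho(x)\ne\emptyset$.

*Proof.* We may assume $x=0$. Let $\rho e\in\mathcal A$ with $|e|=1$. For $0<s<\rho$, we define
$$\delta_s\varphi(a):=\frac{\varphi(a+se)-2\varphi(a)+\varphi(a-se)}{s^2},\qquad L_s\varphi:=\delta_s\varphi(0)-\delta_{\rho/2}\varphi(\rho e/2).$$
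Since $\bar y\ge0$ and $\bar y(0)=\bar y(\rho e)=0$, we have
$$L_s\bar y\ge0.\tag{4.3}$$
For $\varphi\in C^2(\overline{B_\rho})$, both difference quotients are averages of $\partial_{ee}\varphi$. Hence,
$$|L_s\varphi|\le\operatorname{osc}_{\overline{B_\rho}}\partial_{ee}\varphi.\tag{4.4}$$
We write $\sigma_\rho:=\sigma(B_\rho)\ge\pi\rho^2$ and estimate the three terms in (4.1).

*The term $\psi$.* If $\beta<1$, then (4.4) gives $|L_s\psi|\le C\rho^\beta\le C\sigma_\rho^{\beta/2}$. If $\beta=1$, Morrey's inequality gives
$$|L_s\psi|\le C\rho^{1/2}\|\nabla^3\psi\|_{L^4(B_\rho)}\le C\sigma_\rho^{1/2}.$$

*The term $\Lambda$.* Identify $\mathbb R^2$ with $\mathbb C$. For all complex $\zeta\neq1$,
$$\big|\log|1-\zeta|+\operatorname{Re}(\zeta+\zeta^2/2)\big|\le C\,|\zeta|^3\,|1-\zeta|^{-1/2},$$
as one checks separately for $|\zeta|\le\frac12$, $\frac12\le|\zeta|\le2$ and $|\zeta|\ge2$. By (4.2),
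$$\Pi(a):=\frac1{2\pi}\int_D\Big(\log|z|-\operatorname{Re}\Big(\frac az+\frac{a^2}{2z^2}\Big)\Big)\bar\lambda(z)\,\mathrm dz$$
is a well-defined polynomial of degree at most two. Taking $\zeta=a/z$ and using the Cauchy–Schwarz inequality with (4.2), we find
$$|\Lambda(a)-\Pi(a)|\le C|a|^3\int_D\frac{|\bar\lambda(z)|}{|z|^{5/2}\,|z-a|^{1/2}}\,\mathrm dz\le C_x|a|^3 .$$
Since $L_s\Pi=0$, this yields $|L_s\Lambda|\le C_x\rho\le C_x\sigma_\rho^{1/2}$.

*The term $\Gamma*\eta$.* For $a\neq0$, we have
$$\partial_{ee}\Gamma(a)=\frac1{4\pi}\Big(\log|a|+\frac{(a\cdot e)^2}{|a|^2}-\frac12\Big),\qquad|\nabla^3\Gamma(a)|\le\frac C{|a|}.$$
Thus, $\delta_1\Gamma-\frac1{4\pi}\log\max(1,|\cdot|)$ is bounded on $\mathbb R^2$. The scaling identity $\delta_s\Gamma(a)=\frac1{4\pi}\log s+\delta_1\Gamma(a/s)$ then gives
$$\Big|\delta_s\Gamma(a)-\frac1{4\pi}\log\max(s,|a|)\Big|\le C\qquad\text{for all }a\in\mathbb R^2,\ s>0 .$$
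We use this estimate for $|z|\le2\rho$, and (4.4) for $|z|>2\rho$. The result is
$$\Big|L_s\Gamma(\cdot-z)+\frac1{4\pi}\log^+\frac\rho{\max(s,|z|)}\Big|\le C\,\frac\rho{\max(\rho,|z|)} .$$
For $a\in B_\rho$ we have $|a-z|\le2\max(\rho,|z|)$. Therefore,
$$\int\frac\rho{\max(\rho,|z|)}\,\mathrm d\mu(z)\le2\rho\inf_{B_\rho}I\le C\|I\|_{L^2(B_\rho)}\le C\sigma_\rho^{1/2}.$$

We insert the three estimates into (4.3). Since $\sigma$ is finite and $\beta\le1$, we obtain
$$\int\log^+\frac\rho{\max(s,|z|)}\,\mathrm d\eta(z)\le C_x\,\sigma_\rho^{\beta/2},$$
with $C_x$ independent of $s$, $\rho$ and $e$. By (4.2), dominated convergence applies as $s\to0$. Finally, Fubini's theorem gives $\int\log^+(\rho/|z|)\,\mathrm d\eta=\int_0^\rho\eta(B_t)\,\mathrm dt/t$. ∎

### 4.3 Absolute continuity on the biactive set

**Theorem 4.3.** Let $d=2$, $\beta\in(0,1]$, $f\in X^\beta$ and $y_d\in L^2(\Omega)$. Let $\nu$ be the multiplier of a strongly stationary point of (1.1). Then $|\nu|(E)=0$ for every Borel set $E\subset\mathcal B$ with $\mathcal H^{h_\beta}(E)<\infty$.

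*Proof.* By countable additivity, we may assume $E\subset D'$, with the notation of Section 4.2. The set $E$ is a Lebesgue null set, so $\sigma(E)=0$. By Lemma 4.1, $\eta^-(E)=0$.

In view of (F2)–(F5), $\mu$-a.e. $x\in E$ has the following properties, where $M(t):=\mu(B_t(x))$.

(i) $M(t)>0$ for all $t>0$, and $\int\big|\log|x-z|\big|\,\mathrm d\mu(z)<\infty$.

(ii) $\sigma(B_t(x))+\eta^-(B_t(x))=o(M(t))$ as $t\to0$.

(iii) The mean values of $\theta$ over $B_t(x)$ tend to $\theta(x)>0$.

We fix such a point and show that
$$M(t)=o(h_\beta(t))\qquad\text{as }t\to0.\tag{4.5}$$

*Step 1: The point $x$ satisfies (4.2).* By (i), $M(t)|\log t|\to0$. Hence, (ii) gives $\|\nabla\theta\|^2_{L^2(B_t(x))}=o(1/|\log t|)$. Together with (iii) and (F6), this yields
$$\operatorname{meas}(B_t(x)\cap\{\theta=0\})=O(t^{11}).$$
Summing over dyadic annuli, we see that $|x-\cdot|^{-10}$ is integrable over $\{\theta=0\}$. The function $\bar\lambda\in L^4(\Omega)$ vanishes a.e. outside this set. So (4.2) follows from the Cauchy–Schwarz inequality.

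*Step 2: A differential inequality.* We define
$$W(t):=\int_0^tM(s)\,\frac{\mathrm ds}s,\qquad S:=\{|x-x'|\mid x'\in\mathcal A\}.$$
By (i), $W$ is finite, positive and locally Lipschitz on $(0,\infty)$, with $tW'(t)=M(t)$ a.e. The measure $\mu$ is concentrated on $\mathcal A$ and has no atom at $x$. Since $M>0$, the set $S$ contains arbitrarily small positive numbers.

Let $\varepsilon>0$. By (ii), $\eta(B_t(x))\ge M(t)/2$ for small $t$. Hence, Lemma 4.2 and (ii) provide $\rho_0\in S\cap(0,1)$ with $\overline{B_{\rho_0}(x)}\subset D'$ and
$$W(\rho)^{2/\beta}\le(2C_x)^{2/\beta}\sigma(B_\rho(x))\le\varepsilon M(\rho)\qquad\text{for all }\rho\in S\cap(0,\rho_0].$$

This inequality extends to all radii. Indeed, let $0<t\le\rho_0$, and let $\rho$ be the smallest element of the compact set $S\cap[t,\rho_0]$. The set $B_\rho(x)\setminus B_t(x)$ does not meet $\mathcal A$, so $M(t)=M(\rho)$. Therefore,
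$$W(t)^{2/\beta}\le W(\rho)^{2/\beta}\le\varepsilon M(t)\qquad\text{for all }t\in(0,\rho_0].\tag{4.6}$$

*Step 3: Integration.* Put $m:=2/\beta-1>0$. By (4.6), $(W^{-m})'(t)\le-m/(\varepsilon t)$ for a.e. $t\in(0,\rho_0)$. Integrating over $(t,\rho_0)$ gives
$$W(t)^{-m}\ge\frac m\varepsilon\log\frac{\rho_0}t .$$
Since $\varepsilon$ was arbitrary, $W(t)=o(|\log t|^{-1/m})$. As $M$ is non-decreasing,
$$\tfrac12|\log t|\,M(t)\le\int_t^{\sqrt t}M(s)\,\frac{\mathrm ds}s\le W(\sqrt t)=o(|\log t|^{-1/m}).$$
Now (4.5) follows from $1+1/m=2/(2-\beta)$.

*Step 4: Covering.* For $\varepsilon>0$ and $n\ge2$, let $E_n$ be the set of all $x\in E$ with $\mu(B_t(x))\le\varepsilon h_\beta(t)$ for all $t\le1/n$. By (4.5), these sets increase to $E$ up to a $\mu$-null set.

A closed ball of radius $r$ which meets $E_n$ in a point $x$ is contained in $B_{3r}(x)$. For small $r$, its $\mu$-measure is therefore at most $\varepsilon h_\beta(3r)\le2\varepsilon h_\beta(r)$. Summing over fine coverings of $E$ yields $\mu(E_n)\le2\varepsilon\,\mathcal H^{h_\beta}(E)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

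## 5 Comparison of the systems

### 5.1 The exact threshold in the plane

Sections 3 and 4 together give our main result.

**Theorem 5.1.** Let $\Omega\subset\mathbb R^2$ be non-empty, open and bounded, $\alpha>0$ and $\beta\in[0,1]$. For a gauge $h$, the following are equivalent.

(a) For all $f\in X^\beta$ and $y_d\in L^2(\Omega)$, every local minimizer of (1.1) is $h$-strongly stationary.

(b) For all $f\in X^\beta$ and $y_d\equiv-1$, every global minimizer of (1.1) is $h$-strongly stationary.

(c) $\displaystyle\liminf_{r\to0}h(r)\,|\log r|^{2/(2-\beta)}>0$.

*Proof.* Clearly, (a) implies (b). By Theorem 3.4, (b) implies (c).

Assume (c). Then every $\mathcal H^h$-null set is contained in a Borel set of $\mathcal H^{h_\beta}$-measure zero. If $\beta=0$, such sets are polar by (F1). Hence, $\mathcal K^h=\mathcal K$, and (a) is Mignot's theorem.

Let $\beta>0$, and let $p,\nu$ be the multipliers from (1.2) at a local minimizer. Then $-p\in\mathcal K\subset\mathcal K^h$. Take $w\in\mathcal K^h$. By (2.2) and (F2), $w=0$ holds $|\nu|$-a.e. on $\mathcal A_s$. By Theorem 4.3, $w\ge0$ holds $|\nu|$-a.e. on $\mathcal B$. Now Lemma 4.1 gives
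$$\langle\nu,w\rangle=\int_{\mathcal B}w\,\mathrm d\nu\le0 .$$
Thus, $\nu\in(\mathcal K^h)^\circ$. ∎

For $\beta>0$, this is more than a reformulation of the capacity condition. Indeed, Theorem 3.4 with the exponent $0$ and the gauge $h_\beta$ produces a compact set of positive capacity and $\mathcal H^{h_\beta}$-measure zero. More generally, $h_\beta$-strong stationarity is necessary for all loads in $X^\beta$, but for each $\beta'<\beta$ it fails for some load in $X^{\beta'}$.

### 5.2 Control bounds

The proof of Theorem 4.3 rests on the relation $\alpha\bar u=p$. Under the additional constraint $u\le-1$, this relation is replaced, in (1.2a) and in Definition 2.1, by
$$p-\alpha\bar u\ge0,\qquad(p-\alpha\bar u)(\bar u+1)=0\quad\text{a.e. in }\Omega .$$
In this case, no compact set of positive capacity can be ignored.

**Theorem 5.2.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and connected with $C^\infty$ boundary, and let $Z\subset\Omega$ be compact and not polar. Then there are $f,y_d\in C^\infty(\overline\Omega)$ such that (1.1) with the constraint $u\le-1$ has a unique global minimizer, whose active set is $Z$. This minimizer is strongly stationary. It is not $h$-strongly stationary for any gauge with $\mathcal H^h(Z)=0$.

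*Proof.* Let $\xi\in H^{-1}(\Omega)_+\setminus\{0\}$ be the capacitary measure of $Z$, multiplied by $\min_ZG1$. It is supported in $Z$, and $G\xi=\min_ZG1$ q.e. on $Z$; see [Harder, Wachsmuth, 2017, proof of Lemma 3.10]. By Lemma 2.2 (b), $G\xi\le G1$.

Put $m:=\max G1$. By the strong minimum principle, $G\xi$ has a positive lower bound on the compact set $\{G1\ge m/2\}$. Hence, $m':=\operatorname{ess\,sup}(G1-G\xi)<m$. We choose $c>0$ with $cm'\le\alpha<cm$.

Let $\varphi\in C^\infty(\mathbb R^d)$ be non-negative with zero set $Z$. We define
$$\bar y:=\varphi\,G1,\qquad\bar u:=-1,\qquad\bar\lambda:=0,\qquad f:=1-\Delta\bar y,\qquad y_d:=\bar y-c .$$
The function $p:=-c\,(G1-G\xi)$ satisfies $-\alpha\le p\le0$. Together with $\nu:=-c\xi$, it solves the system of strong stationarity. Moreover, $(\alpha\bar u-p,u-\bar u)\ge0$ for all $u\le-1$. Thus, Lemma 2.2 (a), applied to $c\xi$, shows that $(\bar y,\bar u,0)$ is the unique global minimizer.

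If $\mathcal H^h(Z)=0$, then $\mathcal K^h=H_0^1(\Omega)$. So $h$-strong stationarity would force $\nu=0$ and $p=-c\,G1$. Since $cm>\alpha$, this contradicts $p\ge-\alpha$. ∎

## 6 Conclusion

The failure of almost-everywhere sign conditions is not caused by singular objectives. It occurs for the tracking functional with a constant target and a locally Hölder load, for every Hausdorff measure of dimension larger than $d-2$. In the plane and without control constraints, Hölder continuity of the load does allow some sets of positive capacity to be ignored, and the gauge (1.3) gives the exact threshold among Hausdorff measures.

Two questions are not answered by our results.

- Is $h_\beta$ also the exact threshold for $d\ge3$? Theorem 3.4 gives one direction. The proof of Lemma 4.2 uses the planar form of the kernel $\Gamma$.
- What is the threshold for Lipschitz loads? The spreading step in Lemma 3.2 is small in $W^{1,q}$ for every $q<\infty$, but not in $W^{1,\infty}$.
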